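# If One-Way Functions Exist, Incentive-Compatible PAC Learning Is Hard Already for Quadratic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Conitzer showed that incentive compatibility never increases sample complexity, and that it is without loss of generality when misreporting is transitive. We show that, if one-way functions exist, neither statement extends to polynomial-time learning. Our main example has Boolean features that agents may withhold, and noiseless labels given by an incentive-compatible quadratic classifier. Such labels are easy to learn when incentives are ignored. Yet every efficient learner that outputs an incentive-compatible classifier, of any form, has expected loss essentially 1/2. For linear classifiers the problem is easy, so the degree is optimal. Efficient learners that tolerate manipulation cannot reach strategic loss $n^{-\kappa}$ on quadratic targets, for any fixed $\kappa>0$. On another efficiently learnable incentive-compatible class, they do essentially no better than guessing. Finally, we give a transitive reporting structure and a class of VC dimension at most 1 that can be learned efficiently, but only by classifiers that invite misreporting.

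## 1. Introduction

A lender decides on applications by looking at supporting documents. Applicants cannot forge a document, but they can leave one out. The lender's past decisions follow a simple rule: each document and each pair of documents earns or loses points, and the applicant is approved if the total is positive. Suppose also that the rule is incentive compatible, so that leaving out a document never turns a rejection into an approval. The lender would like to learn, from its records, a classifier that is accurate and has the same property.

Zhang & Conitzer (2021) offer two methods. Empirical risk minimization (ERM) over the incentive-compatible rules of this form needs only polynomially many records, but comes with no efficient algorithm. ERM over *all* incentive-compatible classifiers is a minimum cut problem, but may need exponentially many records. A third method is to ignore incentives and solve a linear program. This is fast and needs few records, but its output may be open to manipulation. We ask whether any method is at once sample-efficient, fast and incentive compatible.

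**Our results.** Assuming that one-way functions exist, the answer is no. Our lower bounds hold with noiseless labels, unmanipulated training data and a known transitive reporting structure. The learner may output any Boolean circuit.

We first consider withholding of $n$ Boolean features. Incentive-compatible linear classifiers are easy to learn. For incentive-compatible quadratic classifiers, the output of any efficient learner misclassifies, or can be manipulated by, essentially half of the population in expectation (Theorem 1). A constant classifier does as well.

A learner could instead permit manipulation and aim only for accuracy after agents respond. On quadratic targets, such a learner cannot guarantee loss $n^{-\kappa}$ for any fixed $\kappa>0$ (Theorem 2). On a more elaborate class, still incentive compatible and efficiently PAC learnable, its loss is at least $1/2-o(1)$ (Theorem 3).

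Permitting manipulation can nevertheless help. If agents may also send a free message, there is a class that is efficiently learnable under strategic behavior, although efficient incentive-compatible learners do essentially no better than guessing (Theorem 4). So the revelation principle for PAC learning does not preserve efficiency.

**Related work.** Krishnaswamy et al. (2021) introduced classification with strategically withheld features, and gave a minimum cut method, a hill-climbing method and an incentive-compatible form of logistic regression. Strategic optimization is NP-hard for general costs (Hardt et al., 2016), without transitivity (Zhang et al., 2021), and for certain linear ERM problems (Sundaram et al., 2021). These results do not rule out efficient learning from noiseless data with unrestricted hypotheses. Cohen et al. (2024) and Filmus et al. (2026) study the statistical effect of manipulation on a hypothesis class. For incentive-compatible classes there is no such effect.

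The closest lower bounds concern adversarial robustness. Bubeck et al. (2019) and Degwekar et al. (2019) build cryptographic tasks that are easy to learn but hard to learn robustly, the latter from one-way functions. Awasthi et al. (2019) prove that robust learning of quadratic classifiers under $\ell_\infty$ perturbations is NP-hard when the output must also be quadratic. Our main bound combines a standard class with unrestricted outputs. Moreover, our target is immune to manipulation at *every* point of the cube, not only on the data, and this is the main difficulty in the proof.

Under withholding, incentive compatibility means monotonicity. Dachman-Soled et al. (2009) give monotone classes that are hard to learn at all. Cavalar et al. (2026) prove, under the randomized exponential time hypothesis, an $n^{\Omega(\log n)}$ bound for learning monotone formulas by circuits without negations. Our classes are easy to learn, and our hypotheses may use negations. Gergatsouli et al. (2020) study restoring monotonicity with black-box access to a function, whereas we place no restriction on how the learner works.

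Several of our ideas are borrowed. Conitzer & Sandholm (2004) observed that a non-truthful mechanism can shift computation to the agents, and Theorem 4 is a learning version of this. Checking a secret-shared computation through pairs of views comes from Ishai et al. (2007). Our check fields follow the encoding of constraint systems as monotone functions used in circuit complexity (Raz & McKenzie, 1999; Garg et al., 2020).

## 2. Preliminaries

### 2.1. Efficient Learning with Strategic Manipulation

We use the model of Zhang & Conitzer (2021). A reporting structure is a reflexive relation $\to$ on the feature space, where $x\to x'$ means that $x$ can report $x'$. Agents prefer label 1 and best respond, without computational limits. Deploying $f$ therefore yields the *effective classifier* $\widehat f(x)=\max_{x\to x'}f(x')$. We call $f$ *incentive compatible (IC)* if $\widehat f=f$. For a distribution $\mathcal D$ over labeled points, let

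$$\widehat\ell_{\mathcal D}(f)=\Pr[\widehat f(x)\ne y],\qquad \ell^{\to}_{\mathcal D}(f)=\Pr[f(x)\neq y\ \text{ or }\ \widehat f(x)\ne f(x)].$$

The first quantity is the *strategic loss*. The second, due to Lechner & Urner (2022), also charges for agents who gain by misreporting. For an IC classifier, both equal the ordinary loss.

Except in Section 4.2, the feature space is $\{0,1\}^n$ and the reporting structure is *withholding*: $x\to x'$ iff $x'\le x$ coordinatewise. It is transitive, and its IC classifiers are the monotone functions. A *linear* or *quadratic* classifier has the form $\mathbb I[p(x)>0]$ for a real polynomial $p$ of degree at most 1 or 2, respectively.

An *efficient learner* is a randomized algorithm that draws unmodified iid samples, runs in time $\mathrm{poly}(n)$, and outputs a Boolean circuit. This covers every polynomial-time PAC learner run at inverse-polynomial accuracy and confidence.

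Our lower bounds hold for large dimensions $n=n(\lambda)$, where $n$ is a polynomial in a security parameter $\lambda$. Each uses a random instance whose law does not depend on the learner. Probabilities are over the instance, the sample and the learner's coins. We write $\mathrm{negl}$ for a quantity that is $\lambda^{-\omega(1)}$.

### 2.2. Background on Commitments, Codes and Proofs

We use four standard tools. Below, $\mathrm{dist}$ is relative Hamming distance.

**Commitments** (Håstad et al., 1999; Naor, 1991). One-way functions yield a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$. A commitment to $v\in\{0,1\}^\lambda$ is

$$c=(\omega,\ G(r_1)\oplus v_1\omega,\ \dots,\ G(r_\lambda)\oplus v_\lambda\omega)$$

for uniform $\omega$ and $r$, and we say that $(v,r)$ *opens* $c$. Except with probability $2^{-\lambda}$, the commitment is *binding*: all its openings have the same $v$. We always condition on this event. If $c$ commits to a uniform $v^*$, and $v$ is uniform and independent, then $(c,v^*)$ and $(c,v)$ are computationally indistinguishable. The same holds for polynomially many independent pairs.

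**Codes** (Spielman, 1996). There are a constant $\theta\in(0,1/8)$ and a code $\mathrm{Enc}:\{0,1\}^\lambda\to\{0,1\}^\ell$, with $\ell=O(\lambda)$, that can be encoded, and decoded from $4\theta\ell$ errors, in polynomial time.

**PCPs of proximity** (Ben-Sasson et al., 2006; Dinur & Reingold, 2006). For each constant $\delta>0$ there are $s_0>0$ and a polynomial-time map from circuits to lists of clauses of width at most 3, over the circuit's inputs and auxiliary variables, with two properties. Every accepted input extends to an assignment satisfying all clauses. If an input has distance more than $\delta$ from all accepted inputs, then every extension violates at least an $s_0$ fraction of the clauses.

**Expanders** (see Hoory et al., 2006). For each constant $\mu>0$ there are a constant $t$ and efficiently constructible $t$-regular multigraphs on $[N]$, for all $N$, with the following property. If $J\subseteq[N]$ has density $d$, and $d_i$ is the fraction of the neighbors of $i$ that lie in $J$, then

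$$\sum_i(d_i-d)^2\le\mu^2dN. \tag{1}$$

## 3. Incentive-Compatible Learners

In this section, we locate the degree at which IC learning becomes hard, and then describe the hard instance. All proofs are in Appendix A.

### 3.1. Linear Is Easy, Quadratic Is Hard

We begin with a standard observation.

**Proposition 1.** *IC linear classifiers are PAC learnable in polynomial time by a learner whose output is always IC. Quadratic classifiers are PAC learnable in polynomial time when there is no manipulation.*

Our main result is that these two guarantees cannot be combined.

**Theorem 1** (Hardness of IC Learning)**.** *Suppose one-way functions exist. There are a random IC quadratic classifier $h$ on $\{0,1\}^n$, with integer coefficients of magnitude $O(n^4)$, and an associated distribution $\mathcal D$ labeled by $h$, such that the output $f$ of every efficient learner satisfies*

$$\mathbb E[\ell^\to_{\mathcal D}(f)]\ge 1/2-\mathrm{negl}.$$

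*In particular, a learner whose output is always IC has expected loss at least $1/2-\mathrm{negl}$.*

By Theorem 3 and Proposition 1 of Zhang & Conitzer (2021), IC ERM learns these targets from $O((n^2+\log(1/\delta))/\varepsilon^2)$ samples. Theorem 1 says that no efficient IC learner does so with any polynomial number of samples. Allowing a small fraction of agents to gain from misreporting does not help. Some complexity assumption is necessary: IC ERM over quadratic classifiers lies in the polynomial hierarchy, and so is efficient if $\mathsf P=\mathsf{NP}$.

### 3.2. The Hard Instance

Each positive example will carry a random tag $v$, written in its pattern of missing features. One tag $v^*$ is special, in that every negative example can withhold features so as to look exactly like an example with tag $v^*$. The data reveal at most a commitment to $v^*$. A learner that accepts most tags is thus likely to accept $v^*$ too, and with it the negative examples.

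The work lies in realizing this with a quadratic that is monotone everywhere. We first express the commitment as a robust system of equations.

**Lemma 1.** *There are constants $s>0$ and $\Delta$, and a polynomial-time algorithm that maps $c$ to polynomials $Q_1,\dots,Q_N$ over $\mathbb F_2$ in variables $u\in\mathbb F_2^\ell$ and $w\in\mathbb F_2^N$, where $\ell$ divides $N$. Each $Q_j$ has degree at most 2 and at most three variables, and each $w_i$ occurs in at most $\Delta$ polynomials. If $c$ is a binding commitment to $v^*$ and $u^*=\mathrm{Enc}(v^*)$, then:*

*(a) some $w^*$ satisfies $Q_j(u^*,w^*)=0$ for all $j$;*

*(b) if $Q_j(u,w)\ne0$ for at most $sN$ indices $j$, then $\mathrm{dist}(u,u^*)\le\theta$.*

Fix a constant $\gamma\le1/3$ such that $1/\gamma$ is an integer and $(2\Delta+3)\gamma\le s$. Let $\eta=\gamma^2/4$. Take an expander on $[N]$ with $\mu=\theta\eta$, and write $\Gamma(i)$ for the neighbors of $i$. Index the coordinates of $u$ modulo $\ell$. Let $V_j$ be the set of variables of $Q_j$, and let

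$$W_i=\bigcup_{j\in\Gamma(i)}\big(V_j\cup\{u_{j}\}\big),\qquad I_j=\{j\}\cup\{i: w_i\in V_j\}.$$

Then $1\le|W_i|\le4t$, and each $i$ belongs to at most $\Delta+1$ of the sets $I_j$.

**Fields.** An example is a partly completed form with two kinds of fields.

- There is a *share field* $(i,\alpha)$ for each $i\in[N]$ and $\alpha\in\mathbb F_2^{W_i}$. The share fields with the same $i$ make up *block* $i$.
- There is a *check field* $[j,\beta]$ for each $j\in[N]$ and $\beta\in\mathbb F_2^{V_j}$.

A field $g$ that is present holds a bit $\sigma_g$. A complete block $i$ defines the bit $b_i=\sum_\alpha\sigma_{(i,\alpha)}\in\mathbb F_2$. Each check field $k=[j,\beta]$ has an equation over $\mathbb F_2$,

$$E_k:=\sigma_k+Q_j\big(\beta+(0,b)|_{V_j}\big)=0,$$

where $(0,b)$ assigns 0 to $u$ and $b$ to $w$. The set $\Pi_k$ of *participants* consists of $k$ and all fields of the blocks in $I_j$. Since $E_k$ has degree at most 2 in the participants' bits, we can fix a decomposition

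$$E_k=\sum_{\{g,g'\}\subseteq\Pi_k}E_k^{gg'}(\sigma_g,\sigma_{g'}).$$

**Values and coordinates.** A *value* of field $g$ consists of the bit $\sigma_g$ together with *mask* bits $\rho^k_{gg'}$, one for each $k$ with $g\in\Pi_k$ and each $g'\in\Pi_k\setminus\{g\}$. For each such $k$, the masks must satisfy

$$\sum_{g'}\rho^k_{gg'}=0. \tag{2}$$

Values of distinct fields $g,g'$ *conflict* if, for some $k$ in which both participate, they violate

$$\rho^k_{gg'}+\rho^k_{g'g}=E_k^{gg'}(\sigma_g,\sigma_{g'}). \tag{3}$$

Distinct values of the same field also conflict.

There are $O(N)$ fields, each with $O(1)$ values. We use one Boolean coordinate for each value of each field, so a missing field has all its coordinates equal to 0. Let $n_0=\mathrm{poly}(\lambda)$ bound the number of coordinates for all $c$. We pad to any desired $n\ge n_0$ with coordinates that are 0 in all examples.

The masks let an equation be checked two fields at a time, while revealing nothing if a participant is missing. Fix $k$, and call masks for a set $\Pi\subseteq\Pi_k$ *valid* if (2) holds for each member of $\Pi$ and (3) holds for each pair in $\Pi$. Validity depends only on the bits of the members of $\Pi$.

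**Lemma 2.** *Fix the bits $\sigma_g$. Valid masks exist for every proper subset of $\Pi_k$. They exist for $\Pi_k$ iff $E_k=0$, and then uniform valid masks for $\Pi_k$ restrict to uniform valid masks for every subset.*

**Examples.** We define two distributions. In both, the masks of the present participants are uniform and valid, independently for each equation.

- In $Y$, all fields are present. The share bits are uniform, and the check bits are chosen so that all equations hold.
- In $X_v$, we draw a uniform $a\in\mathbb F_2^N$ and let $A=(\mathrm{Enc}(v),a)$, an assignment to $(u,w)$. In block $i$, the field $(i,A|_{W_i})$ is missing and the others hold uniform bits. The check fields $[j,A|_{V_j}]$ hold bit 0, and all other check fields are missing.

Given $c$ and $v$, both can be sampled in polynomial time.

**Lemma 3** (Imitation)**.** *There is a map $T$, computable in polynomial time given $(c,u^*,w^*)$, such that for $y\sim Y$ we have $T(y)\le y$ and $T(y)\sim X_{v^*}$.*

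So the agents in Theorem 1 need only a single fixed string of side information. We do not claim that efficient agents could find the manipulation without it.

**The target.** Let $U(z)$ count the conflicting pairs of coordinates that both equal 1 in $z$. Let $m_g(z)$ be 1 minus the sum of the coordinates of field $g$. For a check field $k$, let $m_k^0(z)$ be 1 minus the sum of those of its coordinates that have $\sigma_k=0$. Define, over the reals,

$$L=\sum_{\substack{\{(i,\alpha),(i',\alpha')\}:\\ \alpha,\alpha'\text{ disagree on a common variable}}}m_{(i,\alpha)}m_{(i',\alpha')}\;+\;\sum_{(i,\alpha)}\sum_{j\in\Gamma(i)}m_{(i,\alpha)}\,m^0_{[j,\alpha|_{V_j}]}.$$

Call $(i,\alpha)$ *far* if $\alpha(u_j)\ne u^*_j$ for more than a $2\theta$ fraction of $j\in\Gamma(i)$, and *near* otherwise. Let $\varphi$ and $\nu$ be the sums of $m_{(i,\alpha)}$ over the far and the near share fields, respectively. Set

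$$q=\varphi\Big(2N-\varphi-\frac{2\nu}{\gamma}\Big)-\frac{\gamma^2N^2}{2},\qquad p=M_2U-M_1L+\frac{2q}{\gamma^2}.$$

Here $M_1=O(N^2)$ is an integer exceeding $|2q/\gamma^2|$ on the whole cube, and $M_2=O(N^4)$ is an integer exceeding $M_1|L|+M_1$ on the whole cube. Then $p$ is a quadratic with integer coefficients of magnitude $O(N^4)$.

The target is $h_c=\mathbb I[p>0]$. It accepts if $U>0$. Otherwise it rejects if $L>0$, and in the remaining case it accepts iff $q>0$. The same formulas define a classifier $h_{c,v}$ for any strings $c$ and $v$, with $\mathrm{Enc}(v)$ in place of $u^*$. Thus $h_c=h_{c,v^*}$.

**Lemma 4** (Properties of the Target)**.** *Let $c$ be a binding commitment to $v^*$, and let $\lambda$ be large.*

*(a) $h_c$ is monotone on the whole cube.*

*(b) For $v\ne v^*$, every point in the support of $X_v$ is accepted by $h_c$, and is rejected once any one of its 1s is erased. Every point in the support of $Y$ is rejected.*

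*(c) There is a classifier $\widetilde h_c\ge h_c$ that can be evaluated in polynomial time from $c$ alone. Given $c$ and any $z$ with $\widetilde h_c(z)\neq h_c(z)$, one can compute $v^*$ in polynomial time.*

Part (a) is the heart of the construction. Filling in missing fields eventually makes $q$ negative, which threatens monotonicity. But before that happens, the few fields still missing reveal most of $A$, and the many completed blocks reveal most of $b$. If there were no conflict, $A+(0,b)$ would nearly solve the system of Lemma 1, which is impossible for a tag far from $u^*$. So a conflict appears first, and the term $M_2U$ keeps the point accepted.

Let $P$ be the mixture of the $X_v$ over uniform $v\neq v^*$. Let $P^-$ be obtained from $P$ by erasing one uniformly chosen 1.

**Lemma 5.** *Let $c$ commit to a uniform $v^*$. Suppose a polynomial-time algorithm receives $c$ and samples from $P$, $P^-$ and $Y$, and outputs a circuit $f$. Then*

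$$Z:=\Pr_{x\sim P}[f(x)=0]+\Pr_{y\sim Y}[\widehat f(y)=1]$$

*satisfies $\mathbb E[Z]\ge1-\mathrm{negl}$.*

## 4. Incentive-Aware Learners

We now consider learners that care only about strategic loss. They have a resource that IC learners lack: an agent's choice of what to withhold is a message, and it can carry the result of a hard computation, such as an opening of $c$. This is why Lemma 5 involves $f(x)$ and not $\widehat f(x)$. In Section 4.1 we close this channel, and in Section 4.2 we show what it can do when left open.

### 4.1. Hardness without Incentive Compatibility

By Lemma 4(b), our positive examples are minimal, so we may add $P^-$ to the population as negative examples. Whenever a positive agent must withhold something to be accepted, one of these is accepted too.

**Theorem 2** (Hardness for All Learners)**.** *Suppose one-way functions exist, and fix $\kappa>0$. There are a random IC quadratic classifier on $\{0,1\}^n$ and an associated distribution $\mathcal D$ labeled by it, such that the output $f$ of every efficient learner has $\widehat\ell_{\mathcal D}(f)>n^{-\kappa}$ with probability greater than $1/3$.*

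This rules out strategic PAC learning of the class in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$. We do not know whether $n^{-\kappa}$ can be replaced by a constant for quadratic targets. For a disjunction of many independent instances, we obtain the best possible constant.

**Theorem 3** (Hardness of Weak Strategic Learning)**.** *Suppose one-way functions exist. There is a class of IC classifiers on $\{0,1\}^n$ that have polynomial-size circuits and are PAC learnable in polynomial time without manipulation, with the following property. For a random target in the class and an associated distribution $\mathcal D$ labeled by it, the output $f$ of every efficient learner has $\widehat\ell_{\mathcal D}(f)\ge1/2-n^{-\Omega(1)}$ with probability $1-\mathrm{negl}$.*

### 4.2. The Revelation Principle Does Not Preserve Efficiency

Under transitivity, any classifier $f$ can be replaced by the IC classifier $\widehat f$ (Zhang & Conitzer, 2021, Proposition 3). It is clear that $\widehat f$ may be hard to evaluate. The next result says more: even when $\widehat f$ has a small circuit, an efficient learner may be unable to find any IC classifier of nontrivial accuracy.

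**Theorem 4** (Computational Failure of the Revelation Principle)**.** *Suppose one-way functions exist. Consider the transitive reporting structure in which some Boolean coordinates may be withheld and the rest may be reported arbitrarily. There is a class of IC classifiers with polynomial-size circuits and VC dimension at most 1 such that:*

*(a) a polynomial-time learner achieves strategic loss at most $\varepsilon$ with probability $1-\delta$, from $\lceil\ln(1/\delta)/\varepsilon\rceil$ samples, on every distribution labeled by a member of the class;*

*(b) on a certain random distribution of this kind, every efficient learner whose output is always IC has expected loss at least $1/2-\mathrm{negl}$.*

Part (a) relies on the model's assumption that agents best respond, since their best response here is to open a commitment.

## Broader Impact

Potential positive impact:

- Our results caution against assuming that an accurate model inherits the incentive properties of the rule that produced its training data.
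- They help explain why practical methods use classes whose incentive compatibility is easy to certify.

Potential negative impact:

- Our instances are worst-case constructions with large constants. Reading them as evidence about typical data could discourage useful IC methods.
- Classifiers like the one in Theorem 4 favor agents with greater computational resources.

## A. Omitted Proofs

*Proof of Proposition 1.* If a monotone linear classifier gives a coordinate negative weight, then it is both nondecreasing and nonincreasing in that coordinate, so the weight can be set to 0. Linear programming therefore finds a linear classifier with nonnegative weights that is consistent with the sample. This classifier is IC, and it generalizes because the VC dimension is at most $n+1$. For the second claim, solve the linear program without sign constraints over the $O(n^2)$ monomials. □

*Proof of Lemma 1.* Consider the circuit whose input consists of $(v,r)$ and $\lambda+\lambda^2$ strings of length $\ell$. It accepts iff $(v,r)$ opens $c$ and every string equals $\mathrm{Enc}(v)$. Apply the PCP of proximity with $\delta=\theta/2$. Substitute $u$ for every string, and regard $(v,r)$ as auxiliary variables. The strings make up at least half of the input. Hence all clauses can be satisfied when $u=u^*$, and a constant fraction are violated whenever $\mathrm{dist}(u,u^*)>\theta$. Each of the following steps preserves these two properties.

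First, write each clause as $l_1l_2l_3=0$, where each $l_i$ is an affine function of one variable. Replace it by $o+l_1l_2=0$ and $o\,l_3=0$, with a new auxiliary variable $o$. Repeat the list until it has at least $\ell$ equations.

Second, following Papadimitriou & Yannakakis (1991), give each occurrence of an auxiliary variable its own copy. Join the copies of each variable by equality constraints along a bounded-degree graph with edge expansion at least 1. The list grows by a constant factor. Resetting the copies to their majority values changes no more copies than there are violated equalities, and each copy lies in one old equation. So an assignment violating $k$ new equations yields one with the same $u$ violating at most $k$ old equations.

Finally, add zero polynomials and unused variables until the numbers of equations and of auxiliary variables both equal a multiple $N$ of $\ell$. This costs another constant factor. □

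*Proof of Lemma 2.* If the masks are valid for $\Pi_k$, summing (3) over all pairs and using (2) gives $E_k=0$.

Conversely, start with valid masks for any subset, possibly empty, and add participants one at a time. When $g$ is added, (3) determines its masks toward the participants already present. If some other participant is still absent, the mask toward it is free and can be chosen to satisfy (2). If $g$ is last, then all masks together sum to $E_k$, and those of every other participant sum to 0. So (2) holds for $g$ when $E_k=0$.

Thus, when $E_k=0$, restriction to any subset is a surjective affine map between the spaces of valid masks. Such a map preserves uniformity. □

*Proof of Lemma 3.* Read $b$ from $y$, and let $A=(u^*,w^*+b)$. Obtain $T(y)$ by withholding the share fields $(i,A|_{W_i})$ and the check fields $[j,\beta]$ with $\beta\ne A|_{V_j}$.

Since $b$ is uniform, so is $w^*+b$. Condition on $b$, which fixes $A$. One share has been removed from each block, so the remaining share bits are uniform and independent. The remaining check field for $j$ holds the bit $Q_j(A+(0,b))=Q_j(u^*,w^*)=0$. By Lemma 2, given all the bits, the remaining masks are uniform and valid for the present participants, independently across equations. This is the law $X_{v^*}$. □

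*Proof of Lemma 4.* We use two consequences of (1) with $\mu=\theta\eta$.

- **(E1)** For any $J$, at most $\eta N$ vertices have $|d_i-d|\ge\theta$. Indeed, their number is at most $\mu^2N/\theta^2$.
- **(E2)** If $|S|>\eta N$, then at most $\eta N$ vertices have no neighbor in $S$. Indeed, if $J$ is the set of these vertices, then $d_i=0$ on $S$. So $\eta d^2\le\mu^2d$, and $d\le\eta$.

When $U(z)=0$, each field has at most one value. Then $m_g$ indicates that $g$ is missing, and $m^0_k$ indicates that $k$ is not present with bit 0. So on $\{U=0\}$, the function $L$ is a nonnegative integer and is nonincreasing in $z$.

Call $z$ *admissible* if $U(z)=L(z)=0$, and fix such a point. The first sum in $L$ vanishes, so the assignments $\alpha$ of the missing share fields agree pairwise. Extend them arbitrarily to an assignment $A=(u,a)$. Let $S$ be the set of incomplete blocks. Block $i\in S$ lacks exactly the field $(i,A|_{W_i})$, so $|S|=\varphi+\nu$. The set $J=\{j\in[N]:u_j\ne u_j^*\}$ has density $d=\mathrm{dist}(u,u^*)$, and the missing field of block $i\in S$ is far iff $d_i>2\theta$. We prove three claims about $z$.

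**Claim 1.** *If $\varphi>\eta N$, then $|S|>2\gamma N$.*

Suppose that $\varphi>\eta N$ and $|S|\le2\gamma N$. Define $b_i$ from block $i$ for $i\notin S$, and let $b_i=0$ for $i\in S$. Call $j$ *good* if it has a neighbor in $S$ and $I_j\cap S=\emptyset$. By (E2), the number of indices that are not good is at most

$$\eta N+(\Delta+1)\cdot2\gamma N\le sN.$$

Let $j$ be good. The second sum in $L$ vanishes, so the field $k=[j,A|_{V_j}]$ is present with bit 0. All other participants of $E_k$ are present too, and there is no conflict. Lemma 2 gives $E_k=0$, that is, $Q_j(u,a+b)=0$. By Lemma 1(b), $d\le\theta$. Then (E1) gives $\varphi\le\eta N$, a contradiction.

**Claim 2.** *If $q>0$, then $|S|>2\gamma N$ and $\varphi>\gamma N$.*

If $q>0$, then $2N-\varphi-2\nu/\gamma>0$, so $\nu<\gamma N$. Also $2N\varphi>\gamma^2N^2/2$, so $\varphi>\eta N$. Claim 1 gives $\varphi+\nu>2\gamma N$, and hence $\varphi>\gamma N$.

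**Claim 3.** *If $|S|>2\gamma N$ and $d\ge3\theta$, then $q>0$.*

By (E1), $\nu\le\eta N$, so $\gamma N\le\varphi\le N$. Therefore

$$q\ge\gamma N(N-\gamma N/2)-\gamma^2N^2/2=\gamma(1-\gamma)N^2>0.$$

*Part (a).* Suppose $h_c(z)=1$, and let $z'$ be obtained by changing one 0 of $z$ to 1. If $U(z')>0$, then $h_c(z')=1$. Otherwise $U(z)=0$ as well, so $z$ is admissible and $q(z)>0$. As $L$ is nonincreasing on $\{U=0\}$, the point $z'$ is also admissible. It remains to show that $q(z')>0$.

If the new coordinate belongs to a check field or to the padding, $q$ does not change. If it fills a near share field, $\nu$ drops by 1 and $q$ does not decrease. Suppose it fills a far share field, so that $\varphi$ drops by 1. Write $B=\gamma^2N^2/2$. For positive $\varphi$,

$$q>0\iff 2N-2\nu/\gamma>\varphi+B/\varphi.$$

By Claim 2, $\varphi=\varphi(z)>\gamma N\ge1$ for large $\lambda$. Hence $\varphi\geq 2$ and $\varphi(\varphi-1)\ge\varphi^2/2>B$. It follows that

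$$(\varphi-1)+\frac B{\varphi-1}=\varphi+\frac B\varphi-1+\frac{B}{\varphi(\varphi-1)}<\varphi+\frac B\varphi,$$

so $q(z')>0$.

*Part (b).* A point in the support of $X_v$ is admissible, with $S=[N]$ and $u=\mathrm{Enc}(v)$. For $v\ne v^*$ we have $d\ge3\theta$, so Claim 3 applies. Erasing a share field leaves two missing fields in one block, which makes the first sum in $L$ positive. Erasing a check field $[j,\beta]$ makes the second sum positive, through any neighbor of $j$. In both cases $U$ stays 0, so the point is rejected. A point in the support of $Y$ is admissible with $\varphi=0$, so $q<0$.

*Part (c).* Let $\widetilde h_c(z)=1$ iff $U(z)>0$, or $z$ is admissible and $|S|>2\gamma N$. This does not depend on $u^*$, and $\widetilde h_c\ge h_c$ by Claim 2. If the two classifiers differ at $z$, then $z$ is admissible, $|S|>2\gamma N$ and $q\le0$. By Claim 3, $\mathrm{dist}(u,u^*)<3\theta$, so decoding $u$ gives $v^*$. □

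*Proof of Lemma 5.* Let $\widetilde P$ be the mixture of the $X_v$ over all $v$. It can be sampled from $c$, and is within total variation distance $2^{-\lambda}$ of $P$. So the algorithm's entire input can be simulated from $c$ with negligible error.

Consider the distinguisher that, given $(c,v)$, runs this simulation to obtain $f$, draws $x\sim X_v$, and outputs $f(x)$. If $v$ is uniform and independent, it accepts with probability $\mathbb E\Pr_P[f=1]\pm\mathrm{negl}$. If $v=v^*$, then by Lemma 3 it accepts with probability

$$\mathbb E\Pr_{y\sim Y}[f(T(y))=1]\pm\mathrm{negl}\ \le\ \mathbb E\Pr_Y[\widehat f=1]+\mathrm{negl}.$$

The two acceptance probabilities differ negligibly, which gives the claim. □

*Proof of Theorem 1.* Let $c$ commit to a uniform $v^*$, and let $h=h_c$. Let $\mathcal D$ be the equal mixture of $P$ with label 1 and $Y$ with label 0. By Lemma 4, $h$ is IC and labels $\mathcal D$ correctly. A negative point with $\widehat f=1$ is either misclassified by $f$ or gains from misreporting. So $\ell^\to_{\mathcal D}(f)\ge Z/2$, and Lemma 5 completes the proof. □

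*Proof of Theorem 2.* Pad to a dimension $n=\mathrm{poly}(\lambda)$ with $n\ge n_0$ and $n^\kappa\ge12n_0$. Let $\mathcal D$ be the equal mixture of $P$, $Y$ and $P^-$, with labels 1, 0 and 0. By Lemma 4, these are the labels of $h_c$.

If $f(x)=0$ and $\widehat f(x)=1$, then $f$ accepts a point strictly below $x$. So at least one of the at most $n_0$ ones of $x$ can be erased while keeping $\widehat f=1$. Hence

$$\Pr_P[\widehat f=1]\le\Pr_P[f=1]+n_0\Pr_{P^-}[\widehat f=1], \tag{4}$$

and so $Z\le3n_0\,\widehat\ell_{\mathcal D}(f)$. Since $Z\le2$, Lemma 5 gives $\Pr[Z>1/4]\ge3/7-\mathrm{negl}>1/3$. On this event, $\widehat\ell_{\mathcal D}(f)>1/(12n_0)\ge n^{-\kappa}$. □

*Proof of Theorem 3.* We first attach the commitment to the examples. Let $H$ be the length of $c$, and let the *header* $e_c\in\{0,1\}^{2H}$ be $c$ followed by its complement. Write $|e|$ for Hamming weight. On $n_1=2H+n_0$ coordinates, define

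$$g_c(e,z)=1\iff |e|>H,\ \text{ or }\ e=e_c\text{ and }h_c(z)=1. \tag{5}$$

Since $|e_c|=H$, the function $g_c$ is monotone.

Let $R=n_1\lambda^2$, and divide $n=Rn_1$ coordinates into $R$ *slots*. The class consists of the disjunctions $\bigvee_{\tau\le R}g_{c_\tau}(e_\tau,z_\tau)$ over binding commitments $c_1,\dots,c_R$. Its members are monotone and have polynomial-size circuits.

*The class is efficiently learnable.* We give an online algorithm. It keeps a list of candidates $(\tau,c)$, initially empty, each with a classifier. A candidate *fires* on an input if $e_\tau=e_c$ and its classifier accepts $z_\tau$. The algorithm predicts 1 iff some $|e_\tau|>H$ or some candidate fires.

On a false negative, it adds every pair $(\tau,c)$ with $e_\tau=e_c$ that has not been added before, with classifier $\widetilde h_c$. On a false positive, it updates every candidate that fired. At a candidate's first update, it runs the procedure of Lemma 4(c) on $z_\tau$ to obtain a string $v$ (arbitrary if the procedure fails), and switches to $h_{c,v}$. At the second update, it discards the candidate.

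By Lemma 4(c), a true candidate $(\tau,c_\tau)$ always has a classifier that is at least $h_{c_\tau}$. After its first update the classifier equals $h_{c_\tau}$, so the candidate is never discarded. Each false negative therefore adds a new true candidate. There are thus at most $R$ false negatives, $R^2$ candidates and $2R^2$ false positives. A polynomial-time online learner with a polynomial mistake bound yields a polynomial-time PAC learner (Littlestone, 1989).

*The hard distribution.* Let $c_1,\dots,c_R$ be independent commitments to uniform strings $v_\tau^*$. Let $P_\tau$, $\widetilde P_\tau$ and $Y_\tau$ be the distributions for $c_\tau$, with the header attached. Let $P^-_\tau$ erase from $P_\tau$ one uniformly chosen 1, possibly in the header. Then $g_{c_\tau}$ rejects the supports of $Y_\tau$ and $P_\tau^-$. Write $\iota_\tau(x)$ for the point with $x$ in slot $\tau$ and zeros elsewhere.

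Both labels have probability 1/2. A positive example is $\iota_\tau(x)$, with $\tau$ uniform and $x\sim P_\tau$. In a negative example the slots are independent, and a fair coin decides whether slot $\tau$ is drawn from $Y_\tau$ (heads) or from $P^-_\tau$ (tails).

Given the instance and the learner's output $f$, define

$$\xi=\frac1R\sum_\tau\Pr_{x\sim\widetilde P_\tau}[f(\iota_\tau(x))=1],\qquad \zeta=\frac1R\sum_\tau\Pr_{x\sim P^-_\tau}[\widehat f(\iota_\tau(x))=1].$$

Let $\psi$ be the probability that $\widehat f$ rejects a negative example, so that $\widehat\ell_{\mathcal D}(f)\ge(1-\psi)/2$. There are three cases.

*Case 1: $\xi<1/\lambda$ and $\zeta<1/(n_1\lambda)$.* As in (4), $\widehat f$ accepts a positive example with probability at most $\xi+n_1\zeta+2^{-\lambda}$. So $\widehat\ell_{\mathcal D}(f)\ge1/2-2/\lambda$.

*Case 2: $\zeta\ge1/(n_1\lambda)$.* The slots are independent and $\widehat f$ is monotone, so $\psi\le e^{-R\zeta/2}\le e^{-\lambda/2}$.

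*Case 3: $\xi\ge1/\lambda$.* We show that $\mathbb E[\psi\cdot\mathbb I[\xi\ge1/\lambda]]$ is negligible. Consider a distinguisher that receives $(c_\tau,v_\tau)_{\tau\le R}$. It simulates the learner as in Lemma 5, and estimates $\xi$ to within $1/(4\lambda)$ with failure probability at most $2^{-\lambda}$. For each $\tau$, it tosses a fair coin and draws $x_\tau$ from the distribution $X_{v_\tau}$ for $c_\tau$, with the header attached. It accepts iff the estimate is at least $3/(4\lambda)$ and no $\tau$ has both heads and $f(\iota_\tau(x_\tau))=1$.

If the $v_\tau$ are uniform and independent, then $x_\tau\sim\widetilde P_\tau$ independently, given $f$ and the commitments. A correct estimate that passes the test implies $\xi\ge1/(2\lambda)$. So the distinguisher accepts with probability at most $2^{-\lambda}+e^{-R/(4\lambda)}$.

If $v_\tau=v_\tau^*$ for all $\tau$, use Lemma 3 to couple the draws with a negative example that has the same coins, so that $\iota_\tau(x_\tau)$ lies below the example whenever coin $\tau$ is heads. If $\widehat f$ rejects the example, then no $\tau$ has both heads and $f(\iota_\tau(x_\tau))=1$. So the distinguisher accepts with probability at least $\mathbb E[\psi\cdot\mathbb I[\xi\ge1/\lambda]]-\mathrm{negl}$.

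By indistinguishability, this expectation is negligible. By Markov's inequality, so is the probability that $\xi\ge1/\lambda$ and $\psi>1/\lambda$.

Together, the three cases give $\widehat\ell_{\mathcal D}(f)\ge1/2-2/\lambda$ with probability $1-\mathrm{negl}$. □

*Proof of Theorem 4.* A point is a triple $(e,z,o)$, where $(e,z)$ is as in (5) and $o\in\{0,1\}^{\lambda+\lambda^2}$. Let $(e,z,o)\to(e',z',o')$ iff $(e',z')\le(e,z)$. The class consists of the functions $g_c$ for binding commitments $c$. They ignore $o$ and are monotone, so they are IC. They agree wherever $|e|\neq H$, and their positive sets within $\{|e|=H\}$ are disjoint. So the VC dimension is at most 1.

For (a), suppose the sample contains a positive example with $|e|=H$. Read $c$ from its header, and output

$$f(e,z,o)=1\iff|e|>H,\ \text{ or }\ \big(e=e_c,\ o=(v,r)\text{ opens }c,\text{ and }h_{c,v}(z)=1\big).$$

An opening exists, and every opening has $v=v^*$. So $\max_of(e,z,o)=g_c(e,z)$. As $g_c$ is monotone, $\widehat f=g_c$ and the strategic loss is 0.

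If the sample contains no such example, output $\mathbb I[|e|>H]$. Its strategic loss is the probability of a positive example with $|e|=H$. If this exceeds $\varepsilon$, then $\lceil\ln(1/\delta)/\varepsilon\rceil$ samples contain none with probability at most $\delta$.

For (b), use the distribution of Theorem 1 with $e=e_c$ and $o=0$. If $f$ is IC, then $z\mapsto f(e_c,z,0)$ is monotone and has the same loss, which equals $Z/2$. A circuit for this restriction is computable from $f$ and $c$, so Lemma 5 gives expected loss at least $1/2-\mathrm{negl}$. □
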